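\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\veps}{\boldsymbol{\epsilon}}
\newcommand{\vxi}{\boldsymbol{\xi}}

\title{\bf A Short Convergence Proof for Bayesian Robust Regression via Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an adversary corrupts some of the responses in a linear model, a Gaussian prior can help hard thresholding to locate them. The TRIP algorithm of Fan et al.\ is built on this idea, and its main guarantee is linear convergence to the true corruption vector, up to a noise term and a prior term. We give a short, self-contained proof of this guarantee. First, we observe that the noise seen by the algorithm has variance at most $\sigma^2$ in every coordinate, whatever the design. Then Markov's inequality and the inequality of arithmetic and geometric means control all sparse directions at once, and one application of Cauchy--Schwarz yields the contraction. The proof uses no union bound, no chi-square tail estimate and no random matrix theory. It gives explicit constants and holds for every design that satisfies the hypothesis of the theorem, with no further condition on the sample size or the dimension. Finally, we deduce the error bound for the regression coefficient under a Gaussian design.
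\end{abstract}

\noindent{\it Keywords:} Robust regression; Hard thresholding; Prior information; Linear convergence

\section{Introduction}

A few corrupted responses can move a least-squares fit arbitrarily far. One remedy is to estimate the corruptions themselves, by fitting the model and retaining the largest residuals in turn. The TRIP algorithm \citep{fan2022nips,fan2022} adds a Gaussian prior to the fitting step. Its main guarantee, Theorem~1 of \citet{fan2022}, says that a single spectral condition, which becomes weaker as the prior becomes stronger, ensures linear convergence to a neighborhood of the true corruption vector.

The difficulty in the original proof lies in the noise. The algorithm sees the vector $\vg=(I-P)\veps$, where $\veps$ is the observation error and $P$ is the hat matrix of the penalized fit. The original proof treats $\veps$ and $P\veps$ separately. It imports one concentration bound for all subvectors of $\veps$ and a second for $X\veps$, where $X$ is the design. The second bound involves the dimension $d$. To absorb it into the first, the proof uses eigenvalue estimates for a Gaussian design, takes the sample size $n$ sufficiently large, and assumes $n>d\log d$.

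All of these steps can be removed by leaving $\vg$ in one piece. The matrix $I-P$ is a contraction, so each coordinate of $\vg$ is Gaussian with variance at most $\sigma^2$. The coordinates are dependent, but that does not matter: Markov's inequality for the single random variable $\sum_i\exp(g_i^2/4\sigma^2)$ already gives the noise level claimed in the theorem. On the deterministic side, we work with one inner product, so there is no need to follow the supports of the iterates. The complete proof occupies Appendices~\ref{app:noise} and~\ref{app:trip} and cites nothing.

Section~2 discusses earlier work, Section~3 sets out the model, and Section~4 recalls the algorithm. The theorems are stated in Section~5, and Section~6 concludes. All proofs are in the appendix.

\section{Related Work}

\citet{bhatia2015robust} analyzed hard thresholding for robust regression through subset strong convexity and smoothness. \citet{bhatia2017consistent} proposed CRR, which is TRIP without a prior. Their coarse convergence lemma, stated with a noise level for Gaussian designs, is the model for the theorem of \citet{fan2022}. \citet{fan2023} later used TRIP as an inner loop with an updated prior; their estimate concerns a different target vector and contains a dimension-dependent term. For the iteration without a prior, \citet[Theorem~2]{she2021} obtained a dimension-free noise term under a fixed design. Their hypothesis is different, and couples a restricted isometry constant to the factor by which the number of outliers is overestimated.

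Neither of our two tools is new. Expanding the square in the nearest-point property of a projection is a standard way to analyze iterative hard thresholding; see, e.g., \citet{bahmani2012} and \citet{kyrillidis2012}, and see \citet{oymak2015} for the resulting factor $2$ under general nonconvex constraints. The convexity argument for the largest coordinates of a dependent Gaussian vector is taken from the analysis of Slope by \citet{bellec2018}; see also \citet[Lemma~2.20]{rigollet2023}. Our contribution is to notice that this argument applies directly to the filtered noise of TRIP, and that it then replaces the entire probabilistic part of the earlier proof. The optional refinement in Appendix~\ref{app:absolute} uses the factor $\sqrt3$ of \citet{foucart2011}; \citet{shen2018} give the sharp bound for hard thresholding.

\section{Problem Formulation}

We observe a design $X=[\vx_1,\dots,\vx_n]\in\R^{d\times n}$ and responses
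\begin{equation}\label{model}
\vy=X^T\vw^*+\vb^*+\veps,\qquad \veps\sim\mathcal N(0,\sigma^2I_n).
\end{equation}
The corruption $\vb^*$ is $k^*$-sparse, meaning that it has at most $k^*$ nonzero entries. The adversary may choose it after seeing $X$, $\vw^*$ and $\veps$. The prior is described by a mean $\vw_0\in\R^d$ and a fixed positive semidefinite penalty matrix $M\in\R^{d\times d}$. We regard $X$ as fixed; a random design independent of $\veps$ is covered by conditioning.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. For $S\subset[n]$, the matrix $X_S$ consists of the columns indexed by $S$, and $\vu_S$ is the vector $\vu$ with its entries outside $S$ set to zero.

\section{Methodology}

\begin{definition}[Hard Thresholding]
The operator $HT_k$ retains $k$ entries of largest magnitude, with ties broken arbitrarily, and sets the others to zero. Thus $HT_k(\vz)$ is a $k$-sparse vector nearest to $\vz$.
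\end{definition}

Put $A=XX^T+M$ and $P=X^TA^{-1}X$. Given a corruption index $k$, TRIP starts from $\vb^0=\mathbf 0$ and iterates
\begin{equation}\label{trip}
\vb^{t+1}=HT_k\bigl(P\vb^t+(I-P)\vy-X^TA^{-1}M\vw_0\bigr).
\end{equation}
The vector being thresholded is the residual of $\vy$ from the penalized fit to the corrected responses $\vy-\vb^t$. After $t$ steps, the reported coefficient is
\[
\vw_t=(XX^T)^{-1}X(\vy-\vb^t).
\]

\section{Theoretical Convergence Analysis}

Let $k\ge k^*$ and $s=k+k^*$. We assume $1\le s\le n$, so that the following property makes sense at level $s$.

\begin{definition}[Subset Strong Smoothness]
A number $\Lambda_s$ is an SSS constant of $X$ at level $s$ if $\lambda_{\max}(X_SX_S^T)\le\Lambda_s$ whenever $|S|=s$. Equivalently, $\|X\vu\|\le\sqrt{\Lambda_s}\,\|\vu\|$ for every $s$-sparse $\vu$.
\end{definition}

For $\delta\in(0,1)$, the contraction factor, the noise term and the prior term are
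\[
\eta=\frac{2\Lambda_s}{\lambda_{\min}(A)},\qquad
e_0=2\sigma\sqrt{s\log\frac{\e n}{\delta s}},\qquad
\beta=\frac{\sqrt{\Lambda_s}\,\lambda_{\max}(M)}{\lambda_{\min}(A)}\,\|\vw^*-\vw_0\|.
\]

\begin{theorem}\label{thm1}
Suppose that $A$ is invertible and $\eta<1$. With probability at least $1-\delta$, the iterates \eqref{trip} satisfy
\begin{equation}\label{main}
\|\vb^t-\vb^*\|\le\eta^t\|\vb^*\|+\frac{2}{1-\eta}\,(e_0+\beta)\qquad\text{for all }t\ge0.
\end{equation}
For any $\varepsilon>0$, the first term is at most $\varepsilon$ once $t\ge T_0:=(1-\eta)^{-1}\log(\|\vb^*\|/\varepsilon)$.
\end{theorem}

\begin{theorem}\label{thm2}
Let the $\vx_i$ be independent $\mathcal N(0,I_d)$ vectors, independent of $\veps$, and suppose that
\begin{equation}\label{size}
d+2\log(4/\delta)\le\min\{s\log(\e n/s),\ n/8\}.
\end{equation}
There is an absolute constant $C$ such that, with probability at least $1-\delta$, if $\eta<1$ then for all $\varepsilon>0$ and $t\ge T_0$,
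\begin{equation}\label{coef}
\|\vw_t-\vw^*\|\le\frac{C}{1-\eta}\left(\frac{\varepsilon+e_0}{\sqrt n}+\frac{\sqrt s\,\lambda_{\max}(M)}{n^{3/2}}\,\|\vw^*-\vw_0\|\right).
\end{equation}
\end{theorem}

Theorem~\ref{thm1} contains the whole of Theorem~1 of \citet{fan2022}: the error is $\varepsilon+O(e_0)+O(\beta)$ after $O(\log(\|\vb^*\|/\varepsilon))$ steps. The factor $\e$ inside the logarithm also appears in their proof, and affects only the constant when $\delta\le1/2$ or $s\le n/2$. As in their proof, the constants depend on $\eta$. Appendix~\ref{app:absolute} removes even this dependence, by showing that $\eta^t$ and $2/(1-\eta)$ in \eqref{main} may be replaced by $(\sqrt3/2)^t$ and $13$.

The theorem also gives a little more than the original. The design need not be Gaussian, the case $k=k^*$ is allowed, and $d$ does not appear. Moreover, the good event depends only on $X$, $M$ and $\veps$. Hence both the attack $\vb^*$ and the prior mean $\vw_0$ may depend on the noise, as happens when $\vw_0$ is a preliminary estimate from the same data.

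Theorem~\ref{thm2} is the consequence for the coefficient, Theorem~2 of \citet{fan2022}, whose proof assumes that $n$ is sufficiently large. Condition \eqref{size} makes this assumption explicit. Since $s\log(\e n/s)\ge\log(\e n)$, it holds for fixed $d$ and $\delta$ and all large $n$, uniformly in $s$. Some restriction on $d$ is necessary for this second theorem, as we show at the end of Appendix~\ref{app:coef}.

\section{Conclusion}

The convergence theorem for TRIP follows from a bound on the coordinate variances of the filtered noise and the nearest-point property of hard thresholding. The distribution of the design plays no part until one passes from the corruption vector to the regression coefficient. We have not treated BRHT, the reweighted variant in \citet{fan2022}, whose error bounds rest on an additional assumption comparing it with TRIP. It would be interesting to analyze that algorithm without the assumption.

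\appendix
\section{Proofs for the TRIP Algorithm}

\subsection{Noise Guarantee}\label{app:noise}

\begin{lemma}\label{lem}
Let $\vg=(I-P)\veps$. With probability at least $1-\delta$, we have $\|\vg_S\|\le e_0$ for all $S\subset[n]$ with $|S|=s$.
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. The matrix
\[
I-(I-P)^2=2P-P^2=X^TA^{-1}(XX^T+2M)A^{-1}X
\]
is positive semidefinite, so each $g_i$ is a centered Gaussian variable of variance at most $\sigma^2$. Hence $\mathbb E\exp(g_i^2/4\sigma^2)\le\sqrt2<\e$. By Markov's inequality, $\sum_{i=1}^n\exp(g_i^2/4\sigma^2)\le\e n/\delta$ with probability at least $1-\delta$. On this event, for every $S$ of size $s$, the inequality of arithmetic and geometric means gives
\[
\exp\Bigl(\frac{\|\vg_S\|^2}{4\sigma^2s}\Bigr)\le\frac1s\sum_{i\in S}\exp\Bigl(\frac{g_i^2}{4\sigma^2}\Bigr)\le\frac{\e n}{\delta s}.
\]
Take logarithms.
\end{proof}

\subsection{Convergence Proof for TRIP}\label{app:trip}

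\begin{proof}[Proof of Theorem~\ref{thm1}]
Work on the event of Lemma~\ref{lem}, and let $\vh^t=\vb^t-\vb^*$, which is $s$-sparse. Substituting \eqref{model} into \eqref{trip} and using $(I-P)X^T=X^TA^{-1}M$, we get
\[
\vb^{t+1}=HT_k(\vb^*+\vv^t),\qquad
\vv^t=\vg+X^TA^{-1}\bigl(X\vh^t+M(\vw^*-\vw_0)\bigr).
\]
For every $s$-sparse $\vu$, Cauchy--Schwarz, the lemma and the SSS property give
\begin{equation}\label{test}
\langle\vu,\vv^t\rangle
\le e_0\|\vu\|+\|X\vu\|\,\frac{\|X\vh^t\|+\|M(\vw^*-\vw_0)\|}{\lambda_{\min}(A)}
\le\|\vu\|\Bigl(\frac\eta2\|\vh^t\|+e_0+\beta\Bigr).
\end{equation}
Since $\vb^*$ is $k$-sparse, it is no nearer to $\vb^*+\vv^t$ than $\vb^{t+1}$ is. Thus $\|\vh^{t+1}-\vv^t\|^2\le\|\vv^t\|^2$, that is, $\|\vh^{t+1}\|^2\le2\langle\vh^{t+1},\vv^t\rangle$. Taking $\vu=\vh^{t+1}$ in \eqref{test} yields
\[
\|\vh^{t+1}\|\le\eta\|\vh^t\|+2(e_0+\beta).
\]
Iterating from $\vh^0=-\vb^*$ proves \eqref{main}. The last assertion follows from $\eta^t\le\e^{-(1-\eta)t}$.
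\end{proof}

This completes the proof of the main theorem. The remaining two subsections are supplements to it.

\subsection{Absolute Constants}\label{app:absolute}

Write $\vv=\vv^t$ and $\vz=\vb^*+\vv$. Let $U$ be the support of $\vb^*$, and let $V$ be the set of $k$ indices retained from $\vz$. Then $\vh^{t+1}$ equals $\vv$ on $V$, equals $\vv-\vz$ on $U\setminus V$, and vanishes elsewhere. Retained entries are at least as large in magnitude as discarded ones, and $|U\setminus V|\le|V\setminus U|$. So $\|\vz_{U\setminus V}\|\le\|\vz_{V\setminus U}\|=\|\vv_{V\setminus U}\|$, and
\[
\|\vh^{t+1}\|^2\le\|\vv_V\|^2+2\|\vv_{U\setminus V}\|^2+2\|\vv_{V\setminus U}\|^2\le3\|\vv_{U\cup V}\|^2.
\]
Taking $\vu=\vv_{U\cup V}$ in \eqref{test} and using $\eta<1$ gives $\|\vh^{t+1}\|\le\frac{\sqrt3}{2}\|\vh^t\|+\sqrt3(e_0+\beta)$. Since $\sqrt3/(1-\sqrt3/2)<13$, we obtain
\[
\|\vb^t-\vb^*\|\le(\sqrt3/2)^t\|\vb^*\|+13(e_0+\beta).
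\]

\subsection{Recovery of the Coefficient}\label{app:coef}

Only this subsection uses an outside result \citep[Theorem~II.13]{davidson2001}. If $G$ is a $p\times q$ matrix of independent standard Gaussian entries and $\tau>0$, then $\|G\|\le\sqrt p+\sqrt q+\tau$ with probability at least $1-\e^{-\tau^2/2}$. If $p\ge q$, then with the same probability bound the smallest singular value of $G$ is at least $\sqrt p-\sqrt q-\tau$.

\begin{proof}[Proof of Theorem~\ref{thm2}]
We may take $\Lambda_s$ to be the smallest SSS constant, as this can only decrease $\eta$ and $T_0$. Let $L=s\log(\e n/s)$ and $\tau^2=2\log(4/\delta)$. Then $d+\tau^2\le L$ by \eqref{size}, and
\[
s\le L\le\min\{n,2\sqrt{sn}\},\qquad \sigma\sqrt L\le e_0/2,\qquad \binom ns\le\e^L.
\]
Given $X$, the vector $\vxi=(XX^T)^{-1/2}X\veps$ has law $\mathcal N(0,\sigma^2I_d)$. Each of the following statements fails with probability at most $\delta/4$.
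\begin{enumerate}
\item[(i)] $\lambda_{\min}(XX^T)\ge n/4$. Here we use $(\sqrt d+\tau)^2\le2(d+\tau^2)\le n/4$.
\item[(ii)] $\sqrt{\Lambda_s}\le\sqrt s+\sqrt d+\sqrt{2L+\tau^2}\le4\sqrt L$, by a union bound over the matrices $X_S$.
\item[(iii)] $\|\vxi\|\le\sigma(1+\sqrt d+\tau)\le3\sigma\sqrt L$.
\item[(iv)] If $\eta<1$, then $\|\vh^t\|\le\varepsilon+(4e_0+2\beta)/(1-\eta)$ for all $\varepsilon>0$ and $t\ge T_0$. This is Theorem~\ref{thm1} with $\delta/4$ in place of $\delta$, a change that at most doubles $e_0$.
\end{enumerate}
Suppose that all four hold. By \eqref{model},
\begin{equation}\label{werr}
\vw_t-\vw^*=(XX^T)^{-1/2}\vxi-(XX^T)^{-1}X\vh^t.
\end{equation}
Since $\vh^t$ is $s$-sparse, (i)--(iii) give
\[
\|\vw_t-\vw^*\|\le\frac{3e_0}{\sqrt n}+\frac{16\sqrt L}{n}\,\|\vh^t\|,
\qquad
\beta\le\frac{16\sqrt L\,\lambda_{\max}(M)}{n}\,\|\vw^*-\vw_0\|.
\]
Now insert (iv). Use $L\le n$ for the terms containing $\varepsilon$ and $e_0$, and $L\le2\sqrt{sn}$ for the term containing $\beta$. This proves \eqref{coef}.
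\end{proof}

To see that \eqref{size} cannot simply be deleted, take $k^*=0$, $k=1$, $M=0$, $\sigma=1$ and $d=\lfloor n/100\rfloor$. With probability tending to one, the eigenvalues of $XX^T$ lie in $[n/2,2n]$, we have $\max_i\|\vx_i\|^2\le2d$, and $\|\vxi\|^2\ge d/2$. Then $\eta\le0.08$, and Theorem~\ref{thm1} with $\delta=1/n$ gives $\|\vh^t\|=O(\sqrt{\log n})$. So \eqref{werr} implies $\|\vw_t-\vw^*\|\ge1/20-o(1)$, whereas the right side of \eqref{coef} tends to zero for fixed $\varepsilon$ and $\delta$.

\end{document}
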